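\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\D}{{\cal D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\QED}{\hfill{Q.E.D.}\vskip 8pt}

\begin{document}
\title{Distinct Transactions in Inverse Frequent Itemset Mining:
Approximation, Complexity, and Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A synthetic basket data set is often described by a short list of
distinct transactions and the number of copies of each. Wang and Wu
showed that a list of length $m+1$ can reproduce any $m$ itemset
supports of a database with additive error $O(m)$. In this paper, we
ask how the error depends on the length of the list. We show that with
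$K(m+1)$ distinct transactions, where $K\ge1$, the optimal worst-case
error is $2^{-K}\sqrt m$, up to a factor polynomial in $K$ and rounding
down. Hence, for $\gamma=o(\sqrt m)$, error $\gamma$ requires
$(1+o(1))\,m\log_2(\sqrt m/(\gamma+1))$ distinct transactions in the
worst case. The lower bound needs only itemsets of size at most two.
We then show that, under the short integer solution assumption, no
efficient algorithm guarantees error $m^{1/2-\varepsilon}$ with any
fixed polynomial number of distinct transactions, even if it is given
the real database. Finally, we determine asymptotically how many
distinct transactions $m$ exact supports can disclose.
\end{abstract}

\section{Introduction}
Association rule algorithms can behave quite differently on real and on
artificial data \cite{zheng}, and owners of real data are often unwilling
to publish it. Inverse frequent itemset mining offers a compromise: the
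supports of selected itemsets are measured on the real database, and a
synthetic database with these supports is built. Deciding whether given
supports can be realized is {\bf NP}-hard \cite{calders,taneli}.

Wang and Wu \cite{wangwu} introduced an approximate version, in which
each of the $m$ supports may be missed by $O(m)$. They observed that
$m+1$ distinct transactions, suitably repeated, are then always enough.
This fact places their problem in {\bf NP}, and it fixes the shape of
their integer program, which searches for $m+1$ transactions and their
multiplicities. If no error is allowed, then $O(m\log m)$ distinct
transactions are enough, by a theorem of Eisenbrand and Shmonin
\cite{es}.

These two facts suggest a question that does not seem to have been
studied: how much accuracy does each further distinct transaction buy?
In this paper, we answer it for the worst case, and we examine whether an
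efficient generator can obtain that accuracy.

We use the following terms. A transaction over a finite item set
${\cal I}$ is a subset of ${\cal I}$, and a database $\D$ is a finite
multiset of transactions. For $I\subseteq{\cal I}$, $support(I,\D)$
counts the transactions of $\D$ that include $I$. Given itemsets
$I_1,\ldots,I_m$, a database $\D'$ over ${\cal I}$ is a
{\em $\gamma$-approximation} of $\D$ if $|\D'|=|\D|$ and
$$|support(I_i,\D')-support(I_i,\D)|\le\gamma\quad\mbox{for all } i\le m.$$
The transactions of $\D'$ need not occur in $\D$. Logarithms are to base
two, and $\one$ is the all-ones vector.

\vskip 10pt
\noindent SparseSUPPSAT

\noindent{\it Instance}: A database $\D$, itemsets $I_1,\ldots,I_m$, and
nonnegative integers $r$ and $\gamma$.

\noindent{\it Question}: Does $\D$ have a $\gamma$-approximation with at
most $r$ distinct transactions?

\vskip 10pt
Let $E(m,r)$ be the least $\gamma$ for which the answer is yes for every
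database and every list of at most $m$ itemsets. Let $R(m,\gamma)$ be the
least $r$ with $E(m,r)\le\gamma$. Define $E_2$ and $R_2$ in the same way
for itemsets of size at most two.

Only $r\ge m+1$ is of interest. Indeed, take $m$ items and their $m$
singletons. The frequency vectors of databases with at most $m$ distinct
transactions lie on finitely many hyperplanes. Repeating a database whose
frequency vector avoids these hyperplanes shows that $E_2(m,m)=\infty$.

Our main result is that there is an absolute constant $C$ such that, for
all $m\ge1$ and $r\ge m+1$, with $K=r/(m+1)$,
\begin{equation}
\label{main}
\left\lfloor (2K)^{-C}\,2^{-K}\sqrt m\right\rfloor
\le E_2(m,r)\le E(m,r)\le CK\,2^{-K}\sqrt m .
\end{equation}
Thus the optimal error in the format of \cite{wangwu} is
$\Theta(\sqrt m)$. Up to the polynomial factor, every further $m+1$
distinct transactions halve the error, until it vanishes at
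$r=(\frac12+o(1))m\log m$. The upper bounds at the two ends of this range
follow from earlier work, as does the zero-error lower bound for general
$0/1$ linear systems. Our contribution is the trade-off between the ends,
and a lower bound that needs only singletons and pairs.

Section \ref{lowersec} proves the lower bound in (\ref{main}). Section
\ref{uppersec} proves the upper bound. It also shows that, under the short
integer solution assumption, efficient generators cannot guarantee error
$m^{1/2-\varepsilon}$ for any polynomial $r$. Section \ref{privacysec}
treats privacy, Section \ref{relatedsec} describes earlier work, and
Section \ref{consec} concludes.

\section{Approximations}
\label{lowersec}
We construct databases all of whose approximations have many distinct
transactions. We begin with a $0/1$ matrix whose column sum cannot be
written as any other nonnegative integer combination of its columns. We
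then make this property tolerate errors, and express it by supports of
singletons and pairs.

The first matrix is a coin weighing matrix in the style of
Lindstr\"om \cite{lindstrom}, with some counting rows added. Fix an integer
$a\ge4$. The columns of $A_0$ are the pairs $(T,j)$ with
$T\subseteq\{0,\ldots,a-1\}$ and $0\le j<|T|$. There are $a2^{a-1}$ of
them. Let $T_j$ consist of the $j+1$ smallest elements of $T$. There are
two kinds of rows.
\begin{itemize}
\item For $v\in\{0,1\}^a$, row $v$ has a $1$ in column $(T,j)$ if and only
if $v$ has even weight on $T_j$ and is zero on $T\setminus T_j$.
\item For $1\le\ell\le a$, counting row $\ell$ has a $1$ in column $(T,j)$
if and only if $|T|=\ell$.
\end{itemize}

\begin{lemma}
\label{exact}
If $z\ge-\one$ is an integer vector and $A_0z=0$, then $z=0$.
\end{lemma}

\pf Suppose $z\ne0$, and let $\ell$ be the largest size of a set $T$ with
some $z_{T,j}\neq0$. Fix a set $W$ of size $\ell$. Multiply each row $v$ by
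$(-1)^{\sum_{i\in W}v_i}$ and add these rows. The resulting entry in column
$(T,j)$ is $0$ if $W\not\subseteq T$, because that column does not depend
on the coordinates of $v$ outside $T$. It is $2^{a-\ell+j}$ if $T=W$. By
the choice of $\ell$, we get $\sum_j2^jz_{W,j}=0$, that is,
$$\sum_{j=0}^{\ell-1}(1+z_{W,j})2^j=2^\ell-1.$$
The binary expansion is the unique shortest way to write a number as a sum
of powers of two, since two equal terms can always be merged. Hence
$\sum_jz_{W,j}\ge0$, with equality only if all $z_{W,j}$ vanish. Summing
over $W$, we see that counting row $\ell$ has a positive product with $z$.
This is a contradiction. \QED

We next add a few rows, so that every such $z\neq0$ has a large image.
Circuits below consist of two-input NAND gates, and the size of a circuit
is its number of gates.

\begin{lemma}
\label{robust}
For all large $a$, there is a $0/1$ matrix $A_1$ with the same column
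indices as $A_0$ and with $M_1$ rows, $2^a\le M_1\le(1+2/a)2^a$, such that
\begin{enumerate}
\item $\|A_1z\|_2^2\ge w:=\lfloor 2^a/(10a^2)\rfloor$ for every nonzero
integer vector $z\ge-\one$;
\item each row, as a function of $(T,j)$, has a circuit of size $a^{O(1)}$.
\end{enumerate}
\end{lemma}

\pf Let $L=2^a+a$. Number the rows of $A_0$ from $0$ to $L-1$, giving row
$v$ the number $\sum_iv_i2^i$ and counting row $\ell$ the number
$2^a+\ell-1$. Take a prime $p$ with $L^3\le p\le2L^3$. Associate with
$f\in\mathbb Z^L$ the polynomial $f(X)=\sum_\rho f_\rho X^\rho$ over
$\mathbb F_p$.

Call $f$ {\em short} if $0<\|f\|_2^2<w$. A short vector has $\|f\|_1<w$.
So there are at most $(2L+1)^w$ short vectors, and each gives a nonzero
polynomial of degree less than $L$. Choose
$\theta_1,\ldots,\theta_{2w}\in\mathbb F_p$ independently and uniformly. A
given short vector vanishes at $w$ or more of them with probability at most
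$4^wL^{-2w}$. Since $4(2L+1)<L^2$, we can fix the $\theta_i$ so that every
short $f$ has $f(\theta_i)\ne0$ for at least $w$ indices $i$.

Let $F_{T,j}$ be the polynomial of column $(T,j)$ of $A_0$. For each
$i\le2w$, append $\lceil\log p\rceil\le3a+4$ rows that hold the binary
digits of $F_{T,j}(\theta_i)\in\{0,\ldots,p-1\}$. This defines $A_1$, and
$$M_1\le2^a+a+2w(3a+4)\le(1+2/a)2^a.$$

Let $z\ge-\one$ be a nonzero integer vector, and let $f=A_0z$. By Lemma
\ref{exact}, $f\neq0$. If $f$ is not short, then part 1 holds already.
Otherwise $f(\theta_i)=\sum z_{T,j}F_{T,j}(\theta_i)$ is nonzero modulo $p$
for at least $w$ indices $i$. For each of them, one of the corresponding
digit rows has a nonzero product with $z$. This proves part 1.

Part 2 is clear for the rows of $A_0$. For the digit rows it follows from
$$F_{T,j}(X)=X^{2^a+|T|-1}+\frac12\Big(\prod_{i\in T_j}(1+X^{2^i})+
\prod_{i\in T_j}(1-X^{2^i})\Big)\prod_{i\notin T}(1+X^{2^i}),$$
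which is evaluated with $O(a)$ operations on numbers of $O(a)$ bits. \QED

A synthetic database may contain arbitrary transactions, so we must force
most of them to behave like columns of a matrix. We regard an item as a
Boolean variable and a transaction as an assignment. Let $\phi$ be a
circuit that accepts every transaction of $\D$. To {\em install the test}
$\phi$, we add one new item for each gate, and set it in each transaction
of $\D$ to the value of that gate. For each gate, we add to the list of
itemsets the at most six singletons and pairs formed from its inputs and
its output.

\begin{lemma}
\label{test}
Suppose that a test $\phi$ of size $S$ is installed. In every
$\gamma$-approximation, all but at most $13S\gamma$ transactions have
correct gate values and are accepted by $\phi$.
\end{lemma}

\pf For a gate with inputs $x,y$ and output $o$, consider
$$xy+2xo+2yo-2x-2y-3o+3.$$
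This is $0$ if $o=\mathrm{NAND}(x,y)$, and at least $1$ otherwise. Its sum
over $\D$ is zero. The nonconstant coefficients have total absolute value
$12$, so its sum over a $\gamma$-approximation is at most $12\gamma$. Also,
the item of the last gate lies in every transaction of $\D$, so at most
$\gamma$ transactions of the approximation lack it. \QED

Call a $0/1$ matrix {\em $S$-explicit} if its columns are indexed by a set
$\Omega\subseteq\{0,1\}^s$ of {\em names}, where $s\le S$, and if
membership in $\Omega$ and each row have circuits of size at most $S$. The
next lemma stores $q$ copies of such a matrix in one database. The bound on
the total squared error of the copies does not grow with $q$.

\begin{lemma}
\label{embed}
Let $A$ be $S$-explicit with $M$ rows, let
$\emptyset\ne\Omega_0\subseteq\Omega$, let $q=4^k$ with $k\ge1$, and let
$U=\mathbb F_2^{2k}$. There are an item set, distinct transactions
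$J_{u,\omega}$ for $(u,\omega)\in U\times\Omega$, a list of between $qM$
and $qM+O(q+MS)$ itemsets of size at most two, and a decoding map from all
transactions to $U\times\Omega$, with the following property.

Let $\D$ contain one copy of $J_{u,\omega}$ for each $u\in U$ and
$\omega\in\Omega_0$. Let $\D'$ be a $\gamma$-approximation of $\D$, and let
$x_u(\omega)$ count its transactions that decode to $(u,\omega)$. Then
\begin{equation}
\label{parseval}
\sum_{u\in U}\|A(x_u-\one_{\Omega_0})\|_2^2=O(MS^2\gamma^2).
\end{equation}
If $\gamma=0$, then a transaction of $\D'$ that decodes to $(u,\omega)$
equals $J_{u,\omega}$. Given the circuits and $\Omega_0$, building $\D$ and
the list, and decoding a transaction, take time polynomial in $q$, $M$,
$S$, and $|\Omega_0|$.
\end{lemma}

\pf We use $s$ items for a name, an item $\alpha_\rho$ for each row $\rho$,
and an item $\beta_y$ for each $y\in U$. In $J_{u,\omega}$, the name is
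$\omega$, and
$$\alpha_\rho=A(\rho,\omega),\qquad\beta_y=\langle u,y\rangle\in\{0,1\}.$$
List all itemsets $\{\alpha_\rho\}$ and $\{\alpha_\rho,\beta_y\}$. Let
$U_1$ and $U_2$ be the subspaces of $U$ on the first and the last $k$
coordinates. Install the following tests, giving every $J_{u,\omega}$ its
correct gate values.
\begin{enumerate}
\item For each $\rho$: the name lies in $\Omega$, and $\alpha_\rho$ is the
entry of row $\rho$ at that name.
\item For each $(y,y')$ in $U_1\times U_1$, $U_2\times U_2$, or
$U_1\times U_2$: $\beta_y+\beta_{y'}\equiv\beta_{y+y'}\pmod2$.
\end{enumerate}
There are $M$ tests of size $O(S)$ and at most $3q$ tests of constant size.
This gives the stated number of itemsets.

To decode a transaction, let $\omega$ be its name if that lies in $\Omega$,
and a fixed element of $\Omega_0$ otherwise. For $i=1,2$, choose
$u_i\in U_i$ such that $y\mapsto\langle u_i,y\rangle$ is a linear function
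nearest to $y\mapsto\beta_y$ on $U_i$, breaking ties by a fixed rule. Put
$u=u_1+u_2$. The claims on running time are immediate.

Let $b_y$ count the transactions of $\D'$ in which $\beta_y$ differs from
$\langle u,y\rangle$, where $u$ is the decoded vector of that transaction.
We claim that $b_y=O(\gamma)$ for every $y$. By Lemma \ref{test}, each test
of the second kind rejects $O(\gamma)$ transactions. We use the analysis of
the linearity test \cite{blr,bchks}: the relative distance of a function
$h:\mathbb F_2^k\to\mathbb F_2$ from the nearest linear function is at most
the fraction of pairs $(y,y')$ with $h(y)+h(y')\ne h(y+y')$. Summing over
the transactions shows that the mean of $b_y$ over $U_i$ is $O(\gamma)$.
For $y,y'\in U_i$, the test $(y,y')$ gives
$$b_y\le b_{y'}+b_{y+y'}+O(\gamma).$$
Averaging over $y'$ proves the claim for $y\in U_i$. For $y=y_1+y_2$ with
$y_i\in U_i$, the test $(y_1,y_2)$ gives
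$b_y\le b_{y_1}+b_{y_2}+O(\gamma)$. The claim follows.

Now fix $\rho$ and $y$. The sums of $\alpha_\rho(1-2\beta_y)$ over $\D$ and
over $\D'$ differ by at most $3\gamma$. By the claim and Lemma \ref{test},
all but $O(S\gamma)$ transactions of $\D'$ contribute
$A(\rho,\omega)(-1)^{\langle u,y\rangle}$, where $(u,\omega)$ is their
decoding. Every contribution lies in $[-1,1]$. Hence
$$\Big|\sum_{u\in U}(-1)^{\langle u,y\rangle}
\big(A(x_u-\one_{\Omega_0})\big)_\rho\Big|=O(S\gamma).$$
Square this and average over $y$. By Parseval's identity,
$\sum_u(A(x_u-\one_{\Omega_0}))_\rho^2=O(S^2\gamma^2)$. Summing over $\rho$
gives (\ref{parseval}).

If $\gamma=0$, then all gate values are correct, all tests accept, and all
$b_y$ are zero. Thus each transaction equals the $J_{u,\omega}$ given by
its decoding. \QED

\begin{lemma}
\label{many}
There are constants $a_0\ge8$ and $c$ with the following property. If
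$a\ge a_0$ and $\gamma\ge0$ are integers and $m\ge a^c2^a(\gamma+1)^2$,
then there are a database $\D$ and at most $m$ itemsets of size at most two
such that every $\gamma$-approximation of $\D$ has at least $(a-5)m/2$
distinct transactions. Moreover, the only $0$-approximation of $\D$ is
$\D$.
\end{lemma}

\pf Take $A_1$, $M_1$, and $w$ from Lemma \ref{robust}. Let $q$ be the
largest power of $4$ with $qM_1\le m/a$, and let $g$ be the largest integer
with $gqM_1\le(1-1/a)m$. Then
$$q>\frac{m}{4aM_1}\ge\frac{a^{c-1}(\gamma+1)^2}{8},\qquad g\le4a,\qquad
gqM_1\ge(1-2/a)m.$$
Let $A$ be block diagonal with $g$ copies of $A_1$. It has $M=gM_1$ rows,
and it inherits part 1 of Lemma \ref{robust}. It is $S$-explicit with
$S=a^{O(1)}$. Here and below, the exponent $O(1)$ does not depend on $c$.

Apply Lemma \ref{embed} with $\Omega_0=\Omega$. If $c$ and $a_0$ are large,
the number of itemsets is at most
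$$qM+O(q+MS)\le\Big(1-\frac1a\Big)m+
O\Big(\frac{m}{a2^a}+\frac{mS}{q}\Big)\le m.$$

Consider a $\gamma$-approximation. Each $x_u-\one$ is an integer vector
with entries at least $-1$. So each $u$ with $x_u\ne\one$ contributes at
least $w$ to (\ref{parseval}). The number of such $u$ is therefore
$$O(MS^2\gamma^2/w)=a^{O(1)}\gamma^2\le q/a,$$
again for large $c$. For every other $u$, all $ga2^{a-1}$ pairs
$(u,\omega)$ occur as decodings. Different decodings come from different
transactions, so the number of distinct transactions is at least
$$\Big(1-\frac1a\Big)qg\,a2^{a-1}\ge
\frac{(1-1/a)(1-2/a)}{1+2/a}\cdot\frac{am}{2}\ge\frac{(a-5)m}{2}.$$
For a $0$-approximation, $x_u=\one$ for all $u$, and Lemma \ref{embed}
shows that it equals $\D$. \QED

\begin{theorem}
\label{lower}
There is a constant $C$ such that, for all $m\ge1$ and $r=K(m+1)$ with
$K\ge1$,
$$E_2(m,r)\ge\left\lfloor(2K)^{-C}2^{-K}\sqrt m\right\rfloor.$$
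\end{theorem}

\pf Let $G$ be the right-hand side. We may assume $G\ge1$, which implies
$K\le m$. Put $\gamma=G-1$ and $a=\lceil2K\rceil+\lceil a_0\rceil$. Since
$2K\ge2$, for large $C$ we have
$$a^c2^aG^2\le a^c\,2^{a_0+2}(2K)^{-2C}m\le m.$$
So Lemma \ref{many} applies. Every $\gamma$-approximation of its database
has at least $(a-5)m/2\ge Km+3m/2>r$ distinct transactions. \QED

\section{Generating databases with few distinct transactions}
\label{uppersec}
In this section, we match Theorem \ref{lower}. Only the multiplicities of
the real transactions will be changed. Let $\D$ contain $x_j\ge1$ copies of
each of the distinct transactions $J_1,\ldots,J_N$. Put $d=m+1$. Let
$\chi_j\in\{0,1\}^d$ record which of $I_1,\ldots,I_m$ are included in
$J_j$, with a last coordinate equal to $1$. Then $\sum_jx_j\chi_j$ lists
the supports and the size of $\D$.

It suffices to find a nonnegative integer vector $x'$ with at most $r$
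nonzero entries and
\begin{equation}
\label{goal}
\Big\|\sum_j(x'_j-x_j)\chi_j\Big\|_\infty\le\eta .
\end{equation}
The size can then be corrected by deleting at most $\eta$ transactions, or
by adding at most $\eta$ copies of a transaction that is present (of $J_1$
if none is). The result is a $2\eta$-approximation with at most $r$
distinct transactions.

\subsection*{Method 1: discrepancy rounding}
The first method replaces the nearest-integer rounding of \cite{wangwu} by
a standard tool. If $A$ is a $0/1$ matrix with $d$ rows and at most $d$
columns, and $t$ is a rational vector with entries in $[0,1]$, then some
$0/1$ vector $y$ has $\|A(t-y)\|_\infty=O(\sqrt d)$ \cite{spencer,lsv}.
Such a vector can be found in randomized polynomial time
\cite{bansal,lm}.

\begin{lemma}
\label{round}
Given $\D$ and $m$ itemsets, an $O(\sqrt m)$-approximation with at most
$m+1$ distinct transactions can be found in randomized polynomial time.
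\end{lemma}

\pf Find a basic solution $x^*\ge0$ of
$\sum_jx^*_j\chi_j=\sum_jx_j\chi_j$. It has at most $d$ nonzero entries.
Rounding their fractional parts by the quoted result gives (\ref{goal})
with $\eta=O(\sqrt d)$. \QED

\subsection*{Method 2: eliminating many transactions at once}
For larger $r$ we use a pigeonhole argument. Since all errors of interest
are at most $O(\sqrt m)$, the argument must not lose a power of $m$. It
must also be independent of the multiplicities, which can be huge. We let
at most $d$ well-chosen multiplicities vary in unit steps. Each of the
others is kept, doubled, or set to zero.

\begin{lemma}
\label{elim}
If $\kappa=N/d\ge16$, then there is a nonnegative integer vector $x'$ with
more than $d/4$ zero entries such that
$$\Big\|\sum_j(x'_j-x_j)\chi_j\Big\|_\infty\le
\delta:=1100\,\kappa\,2^{-\kappa}\sqrt d.$$
\end{lemma}

\pf Note that $3\delta\le\sqrt d$. Let $V$ be the $d\times(N+d)$ matrix
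whose columns are the vectors $x_j\chi_j$ and $\delta$ times the unit
vectors. Let $\Delta>0$ be the largest absolute value of a $d\times d$
minor of $V$. Fix a minor that attains it, and let $B$ be the set of $j$
for which $x_j\chi_j$ is one of its columns. Define
$$Q=[0,\delta]^d,\qquad Z=\sum_{j\in B}[0,1]\chi_j,\qquad
P=\Big\{\sum_{j\in B}y_j\chi_j:\ y_j\in\{0,1,\ldots,x_j\}\Big\}.$$

We first bound $\vol(P+Q)$ from below. The volume of a sum of segments in
$\mathbb R^d$ is the sum of the absolute determinants of all $d$-subsets of
the segments \cite{shephard}. The set $Z+3Q$ is a sum of at most $2d$
segments of length at most $\sqrt d$. By Hadamard's inequality, its volume
is at most $(4\sqrt d)^d$. Tile $\mathbb R^d$ by translates of $Q$. The
tiles that meet $Z+Q$ lie in one translate of $Z+3Q$. So $Z+Q$ is covered
by at most $(4\sqrt d/\delta)^d$ translates of $Q$, and $P+Z+Q$ is covered
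by as many translates of $P+Q$. But $P+Z+Q$ contains the parallelepiped of
the chosen minor. Hence
\begin{equation}
\label{small}
\vol(P+Q)\ge\Delta\Big(\frac{\delta}{4\sqrt d}\Big)^d .
\end{equation}

Next consider the ellipsoid ${\cal E}=\{Vv:\|v\|_2\le\sqrt d\}$. A ball of
radius $\sqrt d$ in $\mathbb R^d$ has volume at most $(2\pi e)^{d/2}$. By
the Cauchy--Binet formula,
$\det(VV^T)\le\binom{N+d}{d}\Delta^2\le(2e\kappa)^d\Delta^2$. Therefore
\begin{equation}
\label{big}
\vol({\cal E})\le(2\pi e)^{d/2}(2e\kappa)^{d/2}\Delta .
\end{equation}
Every point of $P+Q$ is a combination of at most $2d$ columns of $V$ with
coefficients in $[0,1]$. Thus $P+Q\subseteq\sqrt2\,{\cal E}$.

Let $\sigma\in\mathbb R^{N+d}$ have independent uniform entries
$\pm\frac12$ at the positions $j\le N$ outside $B$, and zeros elsewhere.
Let $\Pi$ be the orthogonal projection onto the row space of $V$. Then
$V\sigma=V\Pi\sigma$, and the mean of $\|\Pi\sigma\|_2^2$ is at most
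$\mathrm{tr}(\Pi)/4=d/4$. By Markov's inequality, at least
$2^{N-d-1}\ge(2^\kappa/4)^d$ choices of $\sigma$ have
$V\sigma\in{\cal E}$. For each of them, $V\sigma+P+Q\subseteq3{\cal E}$.
By (\ref{small}) and (\ref{big}), some point lies in $V\sigma+P+Q$ for at
least
$$\Big(\frac{2^\kappa}{4}\cdot\frac{\delta}{4\sqrt d}\cdot
\frac{1}{3\sqrt{2\pi e}\,\sqrt{2e\kappa}}\Big)^d>(2e\kappa)^{d/2}$$
choices of $\sigma$. Here we used $1100/(48\sqrt{2\pi e})>2e$.

A Hamming ball of radius $d/2$ in at most $N$ dimensions has at most
$(2eN/d)^{d/2}=(2e\kappa)^{d/2}$ points. So two of these choices, $\sigma$
and $\sigma'$, differ in more than $d/2$ positions. Write the common point
in both ways, with coefficients $y_j$ and $y'_j$ for its part in $P$. Put
$$z_j=y_j-y'_j\ \mbox{ for } j\in B,\qquad
z_j=(\sigma_j-\sigma'_j)x_j\ \mbox{ for } j\notin B.$$
Then $z$ is an integer vector, and
$\sum_jz_j\chi_j\in Q-Q=[-\delta,\delta]^d$. Also $|z_j|\le x_j$ for all
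$j$, with equality for more than $d/2$ indices. Both $x+z$ and $x-z$ are
nonnegative, and one of them has more than $d/4$ zero entries. \QED

\begin{theorem}
\label{upper}
There is a constant $C$ such that $E(m,r)\le CK2^{-K}\sqrt m$ for all
$m\ge1$ and $r=K(m+1)$ with $K\ge1$.
\end{theorem}

\pf For $K<16$, use Lemma \ref{round}. For $K\ge16$, apply Lemma
\ref{elim} repeatedly, discarding transactions of multiplicity zero, until
at most $r$ remain. The successive values of $\kappa$ exceed $K$ and differ
by more than $1/4$. Since $\kappa2^{-\kappa}$ is decreasing in this range,
(\ref{goal}) holds with
$$\eta=1100\sqrt d\,\sum_{i\ge0}(K+i/4)\,2^{-K-i/4}=O(K2^{-K}\sqrt m).$$
\QED

\begin{corollary}
\label{number}
Let $\gamma$ be an integer with $0\le\gamma\le\sqrt m-1$, and let
$\lambda=\log(\sqrt m/(\gamma+1))$. Both $R(m,\gamma)$ and $R_2(m,\gamma)$
are equal to $m\lambda\pm O(m\log(\lambda+2))$.
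\end{corollary}

\pf If $K\ge\lambda+C'\log(\lambda+2)$ for a large constant $C'$, then
Theorem \ref{upper} gives $E(m,r)<\gamma+1$, and $E(m,r)$ is an integer. If
$1\le K\le\lambda-C\log(2\lambda+4)$, then Theorem \ref{lower} gives
$E_2(m,r)\ge\gamma+1$. If $K<1$, then $E_2(m,r)=\infty$. \QED

\subsection*{Complexity analysis}
Method 1 is efficient, while Method 2 relies on exhaustive search. We now
show that this difference is unavoidable under a standard cryptographic
assumption. The {\bf NP}-hardness result of \cite{wangwu} does not apply
here, because the generator is given a database that meets all the supports
exactly.

\vskip 10pt
\noindent SIS$_b$ (short integer solution, for a constant integer $b\ge2$)

\noindent{\it Instance}: Independent uniform vectors
$h_1,\ldots,h_N\in\mathbb Z_p^\nu$, where $N=\nu^b$ and $p$ is the least
prime that is at least $\nu N$.

\noindent{\it Task}: Find a nonzero $z\in\mathbb Z^N$ with
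$\|z\|_2\le2N$ and $\sum_jz_jh_j\equiv0\pmod p$.

\vskip 10pt
The {\em SIS assumption} says that, for every $b$, every randomized
polynomial time algorithm solves SIS$_b$ with probability negligible in
$\nu$. It follows from the worst-case hardness of approximating the
shortest independent vectors problem in lattices within polynomial factors
\cite{ajtai,mr,gpv}. It implies that one-way functions exist \cite{ajtai}.
These give a signature scheme, with deterministic verification, in which an
efficient adversary who may request signatures has negligible probability
of signing a new message \cite{rompel}.

\begin{theorem}
\label{sis}
Assume SIS, and fix $0<\varepsilon<1/2$ and $c>1$. No randomized polynomial
time algorithm has the following guarantee for all large $m$: given a
database and $m$ itemsets of size at most two, it outputs with probability
at least $1/2$ an $m^{1/2-\varepsilon}$-approximation with at most $m^c$
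distinct transactions.
\end{theorem}

\pf Suppose that there is such an algorithm. Fix a signature scheme as
above, with security parameter $\nu$ and messages of $\nu^2$ bits. For a
verification key, let $\Omega$ be the set of valid pairs of a message and a
signature, encoded with a fixed length. Let $A$ have $M=\nu^2+1$ rows, one
for each message bit and one row of ones. Then $A$ is $S$-explicit with
$S=\nu^{c_0}$, where $c_0$ depends only on the scheme. Choose integers
$$c_1>(2+c_0)/\varepsilon,\qquad b>c(c_1+2).$$
We solve SIS$_b$ for large $\nu$.

Given $h_1,\ldots,h_N$, write each pair $(j,h_j)$ in binary, with fields of
fixed length. This takes $O(\nu\log\nu)$ bits, so it can be padded to a
message. Generate a key pair, sign these $N$ messages, and let $\Omega_0$
consist of the $N$ resulting names. Apply Lemma \ref{embed} with a power of
four $q=\Theta(\nu^{c_1})$. Since $c_1>c_0$, we obtain a database and
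$m=\Theta(qM)=\Theta(\nu^{c_1+2})$ itemsets. In particular, $m^c<N$. Run
the algorithm and decode its output. All of this takes time polynomial in
$\nu$.

Except with negligible probability, every decoded name carries one of the
$N$ signed messages. Otherwise the same experiment, with signatures
obtained on request, would forge a signature. Assume that this holds and
that the algorithm succeeds. The right-hand side of (\ref{parseval}) is
$$O(MS^2m^{1-2\varepsilon})=
O\big(q\,\nu^{4+2c_0-2\varepsilon c_1}\big)<q .$$
The left-hand side is a sum of $q$ nonnegative integers. So we can find $u$
with $Ax_u=A\one_{\Omega_0}$. Let $y_j$ be the sum of $x_u(\omega)$ over
the names $\omega$ with message $(j,h_j)$. The row of ones gives
$\sum_jy_j=N$, and the message rows give $\sum_jy_jh_j=\sum_jh_j$. At most
$m^c<N$ of the $y_j$ are nonzero. Hence $z=y-\one$ is nonzero, and
$\|z\|_2\le\|z\|_1\le2N$. Thus we solve SIS$_b$ with probability at least
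$1/2-o(1)$, a contradiction. \QED

By Corollary \ref{number}, the inputs in this proof have approximations
with no error and only $O(m\log m)$ distinct transactions. The difficulty
lies entirely in finding them. By Lemma \ref{round}, the exponent $1/2$ in
Theorem \ref{sis} cannot be increased.

\section{Privacy issues}
\label{privacysec}
Wang and Wu \cite{wangwu} regard a fact as disclosed when it holds in every
database that is consistent with the published information. We apply this
notion to whole transactions. Published information {\em discloses} a
transaction if that transaction occurs in every consistent database over
${\cal I}$. This notion concerns certain inference only, and it gives no
protection against probabilistic inference.

\begin{theorem}
\label{privacy}
Consider a database $\D$ and at most $m$ itemsets.
\begin{enumerate}
\item The frequencies $support(I_i,\D)/|\D|$, without the size $|\D|$,
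disclose at most $m+1$ distinct transactions.
\item The supports and the size disclose at most
$(\frac12+o(1))m\log m$ distinct transactions. For some $\D$ and some
itemsets of size at most two, they determine all of $\D$, which has
$(\frac12-o(1))m\log m$ distinct transactions.
\item At most $R(m,\gamma)$ distinct transactions occur in all
$\gamma$-approximations of $\D$.
\end{enumerate}
\end{theorem}

\pf The basic solution $x^*$ in the proof of Lemma \ref{round} is rational.
Clearing denominators gives a database with the same frequencies and at
most $m+1$ distinct transactions. It contains every disclosed transaction,
which proves part 1. Part 3 follows in the same way from the definition of
$R$. Its case $\gamma=0$, with Corollary \ref{number}, gives the upper
bound in part 2. For the example, apply Lemma \ref{many} with $\gamma=0$
and $a=\lfloor\log m-c\log\log m\rfloor$. \QED

Thus publishing one more number, the size of the database, can multiply the
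number of disclosed transactions by $(\frac12-o(1))\log m$.

\section{Related Work}
\label{relatedsec}
Exact sparse solutions of integer systems are well studied. Eisenbrand and
Shmonin \cite{es} used a pigeonhole exchange to show that
$O(m\log m)$ nonzero variables suffice for $m$ equations with bounded
coefficients. Aliev et al.\ \cite{aliev} and Berndt et al.\ \cite{berndt}
sharpened this bound, and their results give $(\frac12+o(1))m\log m$ for
$0/1$ matrices. Coin weighing matrices go back to Lindstr\"om
\cite{lindstrom} and to Cantor and Mills \cite{cm}, and Bshouty
\cite{bshouty} gave a Fourier treatment of the kind used in Lemma
\ref{exact}. Knop, Pilipczuk, and Wrochna \cite[Lemma 7]{kpw} have a version
that distinguishes a binary vector from all other nonnegative integer
vectors. It already shows that the constant $\frac12$ is optimal for exact
$0/1$ systems, and we claim no novelty for the existence of a matrix as in
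Lemma \ref{exact}. These results allow no error, and their lower bounds
restrict a solution to a prescribed set of columns.

The closest work on approximate solutions is by Kuhlmann, Oertel, and
Weismantel \cite{kow}. For generators in a simplicial cone of dimension $d$,
they eliminate one generator at a time and obtain an error that decays as
$2^{-r/d}$. The exponential rate in Theorem \ref{upper} therefore appears
in their work. Their bound is measured in a norm given by a basis of the
cone, and it carries a power of the determinant of that basis. It does not
yield the factor $\sqrt m$, and cones of transactions need not be
simplicial. Our step of finding two distant sign vectors in one pigeonhole
is borrowed from the partial coloring method of discrepancy theory
\cite{spencer}.

Combining a coin weighing matrix with a Hadamard matrix to resist noise is
an idea from multiple-access coding and quantitative group testing
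\cite{cw,lw}. Dwork and Yekhanin \cite{dy} used the Hadamard transform to
reconstruct data from noisy counts. The unknowns in those settings are
bits. Here the multiplicities are unbounded and the transactions are
arbitrary. The check rows of Lemma \ref{robust} are what preserve the
leading constant in Corollary \ref{number}.

The use of signatures to prevent a generator from inventing records is due
to Dwork et al.\ \cite{dnrrv}. Ullman and Vadhan \cite{uv} combined it with
local tests to show that private synthetic data for two-way marginals is
hard to generate. Theorem \ref{sis} uses the same device, with a bound on
the number of distinct transactions in place of a privacy requirement.
Liberty et al.\ \cite{lmtu} bound the number of bits in a sketch of itemset
frequencies. Their error is a fraction of the database size, whereas ours
is independent of that size.

\section{Conclusions}
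\label{consec}
We determined the worst-case trade-off between the number of distinct
transactions in a synthetic database and the error in its supports, up to a
factor polynomial in $K=r/(m+1)$. The error is $\Theta(\sqrt m)$ for $m+1$
distinct transactions and decays as $2^{-K}$, and singletons and pairs are
as demanding as arbitrary itemsets up to that factor. Under the SIS
assumption, efficient generators cannot improve on the exponent of
$\sqrt m$ with any polynomial number of distinct transactions. We have not
determined the polynomial factor in (\ref{main}), nor whether an efficient
generator can guarantee error $o(\sqrt m)$ with polynomially many distinct
transactions.

\begin{thebibliography}{99}
\bibitem{ajtai} M. Ajtai. Generating hard instances of lattice problems.
In {\em Proc. STOC}, 1996.
\bibitem{aliev} I. Aliev, J. De Loera, F. Eisenbrand, T. Oertel, and
R. Weismantel. The support of integer optimal solutions.
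{\em SIAM J. Optim.} 28, 2018.
\bibitem{bansal} N. Bansal. Constructive algorithms for discrepancy
minimization. In {\em Proc. FOCS}, 2010.
\bibitem{bchks} M. Bellare, D. Coppersmith, J. H{\aa}stad, M. Kiwi, and
M. Sudan. Linearity testing in characteristic two.
{\em IEEE Trans. Inform. Theory} 42, 1996.
\bibitem{berndt} S. Berndt, H. Brinkop, K. Jansen, M. Mnich, and T. Stamm.
New support size bounds for integer programming, applied to makespan
minimization on uniformly related machines. arXiv:2305.08432.
\bibitem{blr} M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting
with applications to numerical problems.
{\em J. Comput. Syst. Sci.} 47, 1993.
\bibitem{bshouty} N. Bshouty. Optimal algorithms for the coin weighing
problem with a spring scale. In {\em Proc. COLT}, 2009.
\bibitem{calders} T. Calders. Computational complexity of itemset frequency
satisfiability. In {\em Proc. PODS}, 2004.
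\bibitem{cm} D. Cantor and W. Mills. Determination of a subset from certain
combinatorial properties. {\em Canad. J. Math.} 18, 1966.
\bibitem{cw} S.-C. Chang and E. Weldon. Coding for $T$-user multiple-access
channels. {\em IEEE Trans. Inform. Theory} 25, 1979.
\bibitem{dnrrv} C. Dwork, M. Naor, O. Reingold, G. Rothblum, and S. Vadhan.
On the complexity of differentially private data release.
In {\em Proc. STOC}, 2009.
\bibitem{dy} C. Dwork and S. Yekhanin. New efficient attacks on statistical
disclosure control mechanisms. In {\em Proc. CRYPTO}, 2008.
\bibitem{es} F. Eisenbrand and G. Shmonin. Carath\'eodory bounds for
integer cones. {\em Oper. Res. Lett.} 34, 2006.
\bibitem{gpv} C. Gentry, C. Peikert, and V. Vaikuntanathan. Trapdoors for
hard lattices and new cryptographic constructions.
In {\em Proc. STOC}, 2008.
\bibitem{kpw} D. Knop, M. Pilipczuk, and M. Wrochna. Tight complexity lower
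bounds for integer linear programming with few constraints.
arXiv:1811.01296.
\bibitem{kow} S. Kuhlmann, T. Oertel, and R. Weismantel. Sparse
approximation in lattices and semigroups. arXiv:2410.23990.
\bibitem{lw} Y.-H. Li and I-H. Wang. Combinatorial quantitative group
testing with adversarially perturbed measurements.
In {\em Proc. IEEE Information Theory Workshop}, 2020.
\bibitem{lmtu} E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space
lower bounds for itemset frequency sketches. arXiv:1407.3740.
\bibitem{lindstrom} B. Lindstr\"om. On a combinatorial problem in number
theory. {\em Canad. Math. Bull.} 8, 1965.
\bibitem{lsv} L. Lov\'asz, J. Spencer, and K. Vesztergombi. Discrepancy of
set-systems and matrices. {\em European J. Combin.} 7, 1986.
\bibitem{lm} S. Lovett and R. Meka. Constructive discrepancy minimization
by walking on the edges. {\em SIAM J. Comput.} 44, 2015.
\bibitem{mr} D. Micciancio and O. Regev. Worst-case to average-case
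reductions based on Gaussian measures. {\em SIAM J. Comput.} 37, 2007.
\bibitem{taneli} T. Mielik\"ainen. On inverse frequent set mining.
In {\em Proc. Workshop on Privacy Preserving Data Mining}, 2003.
\bibitem{rompel} J. Rompel. One-way functions are necessary and sufficient
for secure signatures. In {\em Proc. STOC}, 1990.
\bibitem{shephard} G. Shephard. Combinatorial properties of associated
zonotopes. {\em Canad. J. Math.} 26, 1974.
\bibitem{spencer} J. Spencer. Six standard deviations suffice.
{\em Trans. Amer. Math. Soc.} 289, 1985.
\bibitem{uv} J. Ullman and S. Vadhan. PCPs and the hardness of generating
private synthetic data. In {\em Proc. TCC}, 2011.
\bibitem{wangwu} Y. Wang and X. Wu. Approximate inverse frequent itemset
mining: privacy, complexity, and approximation. arXiv:1207.5466.
\bibitem{zheng} Z. Zheng, R. Kohavi, and L. Mason. Real world performance
of association rule algorithms. In {\em Proc. KDD}, 2001.
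\end{thebibliography}

\end{document}
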